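# Exponential Lower Bounds on Combinatorial Reformulations for the Primal-Dual Schema and the Local Ratio Technique

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bar-Yehuda and Rawitz showed that, for covering problems, the *primal-dual schema* with arbitrary valid inequalities is the same as the *local ratio technique*. We ask what is gained if the designer may also choose the *variables*. A *combinatorial reformulation* replaces a problem by an arbitrary covering problem in which each weight is a fixed sum of original weights. The new problem is then solved in the covering framework, that is, by one pass of non-negative effective weight subtractions followed by reverse deletion.

We prove that a constant approximation ratio in this model requires $2^{\Omega(n)}$ variables, both for *minimum $s$-$t$ cut* and for the *assignment* problem. Both bounds are tight up to the constant in the exponent. For minimum cut with at most $2^{n^{0.49}}$ variables, the ratio is $\Omega(\log n/\log\log n)$. Under the same size bound, the ratio 2 for *generalized vertex cover* is asymptotically optimal. The proofs use no complexity assumptions.

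**Keywords:** Approximation, Covering Problems, Extended Formulations, Local Ratio, Lower Bounds, Primal-Dual.

## 1 Introduction

### 1.1 Primal-Dual and Local Ratio

The primal-dual schema and the local ratio technique originate in the work of Bar-Yehuda and Even [3, 4]. Generic versions for covering problems were given by Goemans and Williamson [13], Bertsimas and Teo [7], and Bar-Yehuda [2]. Bar-Yehuda and Rawitz [6] proved that the two approaches yield a single framework, in which the designer's only task is to supply *$r$-effective* weight functions. These are non-negative functions under which all minimal solutions have the same weight up to a factor of $r$. The framework includes exact algorithms for shortest paths, minimum arborescences, and minimum matroid bases.

Less is known about its limits. Borodin, Cashman, and Magen [8] proved lower bounds for set cover, Steiner tree, and interval scheduling in their *stack model*, which restricts how an algorithm accesses the items of its input. Minimum $s$-$t$ cut and assignment have exact local ratio algorithms, but these use negative weights [5]. For *survivable network design*, the classical primal-dual algorithm works in phases, and its ratio is logarithmic in the largest requirement [12], whereas iterative rounding achieves 2 [16]. Even for 2-edge-connectivity, the primal-dual ratio of 3 was improved only recently [9].

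### 1.2 Reformulations

By the equivalence theorem, the initial choice of inequalities does not limit the schema, since every valid inequality is available. The choice of variables is a different matter. Frederickson and JáJá [11], for example, approximate strong connectivity by making two copies of each arc and solving two arborescence problems. Many dynamic programs can be written as shortest path problems, in which an arc stands for several original elements. A problem with no good weight functions may therefore acquire them after a change of variables. This raises the following question.

> *Can a problem as simple as minimum cut be reformulated so that the primal-dual schema approximates it within a constant?*

The corresponding question for linear programming was posed by Yannakakis [23], but that theory does not answer ours. Minimum cut and assignment have small linear programs. Conversely, the schema optimizes over every matroid, and some matroids have no small linear program [21].

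Lower bounds are known when the target of the reformulation is a dynamic program. Jerrum and Snir [17] proved an exponential bound for $(\min,+)$ circuits that solve the assignment problem exactly. Hertrich and Stargalla [14] extended this to circuits with scalar multiplication, and Fiorini and Pashkovich [10] treated flow-based formulations. Jukna and Seiwert [18] obtained bounds for approximation from monotone Boolean complexity. These results concern one kind of target problem. Here the target is arbitrary, and all that is known about it is that effective weight functions exist.

### 1.3 Our Results

In a combinatorial reformulation each new element is labeled by a set of original elements, and its weight is their total weight. The labels do not depend on the weights. The *size* $N$ is the number of new elements, and the *loss* $\alpha$ is the factor by which the optimum may grow. If the covering framework solves the new problem with $r$-effective functions, the resulting guarantee is $\alpha r$. We place no bound on the number of constraints or on the running time, and the weight functions may depend on the entire input. We prove the following.

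- **Minimum $s$-$t$ cut in $K_n$** (Theorem 1). If $\alpha$ and $r$ are constants, then $N=2^{\Omega(n)}$. Moreover, for every integer $\alpha$,
$$n\le (C\alpha^3r)^{\alpha}\log^2(nN),$$
where $C$ is an absolute constant. Thus $\alpha r=\Omega(\log n/\log\log n)$ whenever $N\le 2^{n^{0.49}}$. For $\alpha=1$ and polynomial $N$ we get $r=\Omega(n/\log^2 n)$, while the original variables already give $r=n-1$.
- **Assignment in $K_{n,n}$** (Theorem 2). If $\alpha$ and $r$ are constants, then $N=2^{\Omega(n)}$.
- **Generalized hitting set** (Theorem 3). Fix the set size $\Delta$ and a loss $\alpha<2$. If $N\le 2^{n^{0.49}}$, then $r\ge\Delta-o(1)$, which matches the algorithm of [6]. For generalized vertex cover, $\alpha r\ge 2-o(1)$ under the same size bound and for any loss.

We also derive lower bounds for survivable network design and for $(\min,+)$ circuits that approximate minimum cut.

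### 1.4 Overview

Section 2 defines the model. Section 3 presents a cut problem on which reformulation does help, and uses it to explain the proof. Section 4 develops a general framework for lower bounds, and Section 5 applies it.

## 2 Preliminaries

A *covering problem* $(E,\mathcal F)$ consists of a finite ground set $E$ and a family $\mathcal F$ of *feasible* subsets that is closed under taking supersets. All weight functions are non-negative, and $\mathrm{Opt}(\mathcal F,w)$ is the least weight of a feasible set. A *completion* of $z\subseteq E$ is a set $x\subseteq E\setminus z$ with $x\cup z\in\mathcal F$. Minimality always refers to inclusion. Logarithms are to base 2.

### 2.1 Effective Weight Functions

**Definition 1 ([6])** *A weight function $\delta$ is* $r$-effective *for $z$, with* witness *$\beta$, if it vanishes on $z$ and $\beta\le\delta(x)\le r\beta$ for every minimal completion $x$ of $z$.*

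Algorithm **LRcov** of [6] starts with $z=\emptyset$. A call on $(z,w)$ returns the empty set if $z$ is feasible. Otherwise it chooses a function $\delta\le w$ that is $r$-effective for $z$, and an element $j\notin z$ with $\delta(j)=w(j)$. It recurses on $(z\cup\{j\},w-\delta)$, and adds $j$ to the answer only if feasibility requires it. The output is $r$-approximate. This algorithm is identical to the primal-dual algorithm **PDcov** [6], so our bounds apply to both.

### 2.2 Reformulations

A *labeled problem* over $(E,\mathcal F)$ is a covering problem $(U,\mathcal G)$ together with a set of *labels* $A(u)\subseteq E$ for each $u\in U$. For $X\subseteq U$, $e\in E$, and $z\subseteq E$, write
$$A(X)=\bigcup_{u\in X}A(u),\qquad X_e=\{u\in X: e\in A(u)\},\qquad U(z)=\{u\in U:A(u)\subseteq z\}.$$
A weight function $w$ on $E$ induces the weights $w_A(u)=w(A(u))$.

**Definition 2** *A labeled problem is a* (combinatorial) reformulation *of size $|U|$ and loss $\alpha\ge1$ if*

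1. *$A(X)\in\mathcal F$ for every $X\in\mathcal G$, and*
2. *$\mathrm{Opt}(\mathcal G,w_A)\le\alpha\cdot\mathrm{Opt}(\mathcal F,w)$ for every $w$.*

If $X$ is $r$-approximate in the new problem, then $A(X)$ is $\alpha r$-approximate in the original one. Our proofs use only the following consequence of the existence of a local ratio algorithm.

**Definition 3** *A labeled problem is* $r$-solvable *if, for every infeasible $z\subseteq E$, some weight function on $U$ is $r$-effective for $U(z)$ with witness $1$.*

**Lemma 1** *Suppose that, for every $w\in\{0,1\}^E$, Algorithm **LRcov** has a run on the reformulated instance $(\mathcal G,w_A)$ that uses $r$-effective functions. Then the reformulation is $r$-solvable.*

*Proof.* Let $z$ be infeasible, and let $w$ be $0$ on $z$ and $1$ elsewhere. The set of elements of weight zero is $Z=U(z)$, and it is infeasible by Definition 2. Let $z_i$ and $\delta_i$ be the partial solution and the weight function in the $i$th call.

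Suppose that the calls before the $i$th have witness zero. We claim that if $Y\supseteq Z$ and $Y\cup z_i$ is feasible, then $Y$ is feasible. Consider the element $j$ added in call $l<i$. Either $j\in Z$, or $\delta_h(j)>0$ for some $h\le l$. In the second case $j$ belongs to no minimal completion of $z_h$, so it can be removed from any feasible superset of $z_h$. Removing the elements of $z_i\setminus Y$ in reverse order proves the claim.

Taking $Y=Z$ shows that the run cannot end while all witnesses are zero. Let $i$ be the first call with a witness $\beta>0$. Since $\delta_i\le w_A$, the function $\delta_i$ vanishes on $Z$.

Let $X$ be a minimal completion of $Z$, and let $X'\subseteq X\cup Z$ be a minimal completion of $z_i$. By the claim, $X'\cup Z$ is feasible, so $X'\supseteq X$. Hence $\delta_i(X)=\delta_i(X')\in[\beta,r\beta]$, and $\delta_i/\beta$ is the required function. ■

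The loss enters the proofs through the next lemma.

**Lemma 2** *Consider a reformulation of loss $\alpha$ and an integer $k>\alpha-1$. For every $x\in\mathcal F$ and $P\subseteq x$ there is $X\in\mathcal G$ such that $A(X)\subseteq x$, and $|X_e|\le k$ for at least $(1-\frac{\alpha}{k+1})|P|$ elements $e\in P$.*

*Proof.* Give weight $1$ to the elements of $P$, weight $0$ to the rest of $x$, and weight $\alpha|P|+1$ to all other elements. An optimal $X$ has weight at most $\alpha|P|$. Thus $A(X)\subseteq x$ and $\sum_{e\in P}|X_e|\le\alpha|P|$. At most $\alpha|P|/(k+1)$ terms of this sum exceed $k$. ■

### 2.3 Minors

Let $Z,R\subseteq E$ be disjoint, with $E\setminus R$ feasible. The *minor* that *grants* $Z$ and *forbids* $R$ has ground set $E\setminus(Z\cup R)$, and a set $x$ is feasible in it if $x\cup Z\in\mathcal F$. In a cut problem, granting an edge removes it from the graph, and forbidding an edge identifies its ends.

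To *restrict* a labeled problem to the minor, discard every element that has a label in $R$, and erase all labels in $Z$. A set of remaining elements is feasible if it was feasible before.

**Lemma 3** *Restriction preserves $r$-solvability. It also preserves the property of being a reformulation of loss $\alpha$.*

*Proof.* If $z$ is infeasible in the minor, then $z\cup Z\notin\mathcal F$. The remaining elements whose remaining labels lie in $z$ are exactly those of $U(z\cup Z)$. A minimal completion of this set in the restricted problem is also one in the original problem, so the same weight function is effective.

Condition 1 of Definition 2 is immediate. For Condition 2, extend the weights by $0$ on $Z$ and by a sufficiently large value on $R$. ■

## 3 An Introductory Example: Cuts in a Layered Graph

In the *minimum $s$-$t$ cut* problem, the ground set is the edge set of an undirected graph, and a set is feasible if it meets every $s$-$t$ path.

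The graph $W(d,\ell)$ has $\ell$ layers. Each layer consists of $d$ disjoint *special* edges, and the two ends of a special edge are called its *entry* and its *exit*. The remaining edges are *links*. They join $s$ to every entry of the first layer, every exit of a layer to every entry of the next layer, and every exit of the last layer to $t$.

A *pattern* $y$ assigns one of three letters to each special edge:

- $S$ places both ends on the side of $s$;
- $T$ places both ends on the side of $t$;
- $*$ places the entry with $s$ and the exit with $t$.

Let $\mathrm{cut}(y)$ be the set of edges between the two sides. Each layer is such a cut: put $*$ on it, $S$ before it, and $T$ after it.

Consider $W(3,\ell)$ in its original variables, and let $\delta$ be $r$-effective for $\emptyset$ with witness $1$. Every layer has an edge with $\delta\ge1/3$. Put $*$ on one such edge in each layer, and put $S$ and $T$ on the other two. Each starred edge lies on an $s$-$t$ path that meets $\mathrm{cut}(y)$ nowhere else, namely the path that follows $S$-edges up to it and $T$-edges after it. A minimal solution inside $\mathrm{cut}(y)$ therefore contains all starred edges, and $r\ge\ell/3$.

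Now change the variables. Create a node for every layer and every assignment of sides to its six vertices. Join the nodes of consecutive layers by arcs, add a start node and an end node, and label each arc by the edges that it newly cuts. The result is a shortest path problem with $O(\ell)$ arcs and loss $1$, which the schema solves exactly [13]. Thus a reformulation can lower the ratio from linear to $1$.

This succeeds because each edge is represented by many copies, which record the surrounding part of the solution. Our lower bounds overcome this in two steps. First, we show that in a large instance some sub-instance is represented by only $k$ copies of each special element. Second, we show that large solutions must do without one of these copies. We then pass to a minor in which those solutions are small, and repeat until no copy is left.

## 4 A Framework for Lower Bounds

### 4.1 Fixing the Copies

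Let $\Omega$ be one of the following sets of words of length $m$:

- $\Sigma^m$, where $\Sigma$ has $q\in\{2,3\}$ letters, one of which is $*$;
- the set of permutations of $\{1,\dots,m\}$.

A *partial word* is the restriction $y|_J$ of a word to a set $J$ of positions. In the first case, any two partial words on $J$ are *variants* of each other. In the second case, they are variants if they use the same letters.

A *tagging* attaches, in each word, tags from a set of size $K$ to some of the positions. In $\Sigma^m$ only starred positions may be tagged. The tagging is *$\gamma$-dense* if at least $|\Omega|/(m+1)$ words have at least $\gamma m$ tagged positions. In the applications a word is a solution, and a tag is a set $X_e$ from Lemma 2.

**Definition 4** *A set $L$ of tagged positions of a word $y$ is* shattered *if every variant $\eta$ of $y|_L$ extends to a word that has the same tag as $y$ at each $i\in L$ with $\eta_i=y_i$.*

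We give two bounds on shattered sets. The first adapts the splitting argument of Alon, Ben-David, Cesa-Bianchi, and Haussler [1].

**Lemma 4** *Every $\gamma$-dense tagging of $\Sigma^m$ has a shattered set of size at least $\gamma m/(4\log^2(6mK))-1$.*

*Proof.* Let $\mathcal Y$ be the set of words with at least $\gamma m$ tagged positions. Put $Q=6mK$ and $B=q^m(2/3)^{\gamma m}$.

A *frame* is a set $L$ of positions with a tag prescribed for each. A family $\mathcal X\subseteq\mathcal Y$ *realizes* the frame if every $\eta\in\Sigma^L$ extends to a word of $\mathcal X$ that has the prescribed tags at the stars of $\eta$. The positions of a realized frame form a shattered set. Let $\sigma(\mathcal X)$ be the number of frames that $\mathcal X$ realizes. We prove by induction on $h\ge0$ that
$$|\mathcal X|\ge BQ^h\quad\Longrightarrow\quad\sigma(\mathcal X)\ge(3/2)^h. \tag{1}$$
For $h=0$, the empty frame is realized.

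Any subfamily of $\mathcal Y$ with more than $B$ words contains $q$ words that show, at some common position, a tagged star and each of the other letters. Otherwise, take any word of the subfamily. At each of its tagged positions some letter is absent from the whole subfamily, whose size is then at most $q^m(1-1/q)^{\gamma m}\le B$.

Now let $h\ge1$, so that $|\mathcal X|\ge2B$. We can greedily remove at least $|\mathcal X|/6$ disjoint $q$-tuples of this kind. At least $|\mathcal X|/Q$ of them use the same position $i$ and the same tag. Sorting their words by the letter at $i$ gives $q$ families, each of size at least $BQ^{h-1}$.

No frame realized by one of these families contains $i$. If a frame is realized by all $q$ families, then $\mathcal X$ also realizes its extension by $i$ and the common tag. Since $q\le 3$, a frame realized by fewer than $q$ of the families is realized by at most $2q/3$ of them. Hence $\sigma(\mathcal X)$ is at least $3/(2q)$ times the sum of the $q$ values of $\sigma$, which proves (1).

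Take $h=\lfloor\gamma m/(2\log Q)\rfloor-1$. If $h<0$, the lemma is trivial. Otherwise $|\mathcal Y|\ge BQ^h$, so $\sigma(\mathcal Y)\ge2^{h/2}$. There are at most $Q^D$ frames with at most $D$ positions. Thus some realized frame has at least $h/(2\log Q)\ge\gamma m/(4\log^2Q)-1$ positions. ■

For shattered sets of constant size, exponentially many tags can be allowed.

**Lemma 5** *For every integer $D\ge 1$ and every $\gamma>0$ there is $\epsilon>0$ with the following property. If $m$ is sufficiently large and $K\le2^{\epsilon m}$, then every $\gamma$-dense tagging of $\Omega$ has a shattered set of size $D$.*

*Proof.* A *class* is the set of all words that have prescribed letters and tags at no more than $D$ prescribed positions. There are at most $(m^2K+1)^D$ classes.

Fix a class $\mathcal X$ and an integer $1\le j\le D$. Call a partial word *missing* if it extends to no word of $\mathcal X$, and *unsafe* if it has a missing variant. Let $\varphi(y)$ and $\psi(y)$ be the fractions of the $j$-sets $J$ for which $y|_J$ is missing and unsafe, respectively. For uniform $y\in\Omega$, all partial words on $J$ are equally likely, and each has at most $\nu=3^DD!$ variants. Hence $\mathbb E\psi\le\nu\,\mathbb E\varphi$.

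Changing one letter, or exchanging two, changes $\varphi$ and $\psi$ by at most $2D/m$. We use the bounded differences inequality for product spaces and for permutations [19, 20]. It states that a function which changes by at most $c$ in such a step deviates from its mean by more than $\theta$ with probability at most $2\exp(-\theta^2/(2mc^2))$. For $\varphi$ and $\psi$ this bound is $2\exp(-\theta^2m/(8D^2))$.

Set $\theta=\gamma^D/(2^{D+1}(\nu+1))$. For small $\epsilon$ and large $m$, the probability of a deviation for any class and any $j$ is less than $1/(m+1)$. So we can fix a word $y$ that has no deviation and has at least $\gamma m$ tagged positions. For every class containing $y$ we have $\varphi(y)=0$. For these classes $\mathbb E\varphi\le\theta$, and therefore
$$\psi(y)\le(\nu+1)\theta. \tag{2}$$

Choose $i_1,\dots,i_D$ independently and uniformly among the tagged positions of $y$. For a non-empty $I\subseteq\{1,\dots,D\}$, let $\mathcal X_I$ be the class of words that agree with $y$, in letter and tag, at all $i_a$ with $a\notin I$. Condition on these positions. By (2), the probability that the positions indexed by $I$ are distinct, and that the restriction of $y$ to them is unsafe for $\mathcal X_I$, is at most $(\nu+1)\theta\gamma^{-D}=2^{-D-1}$. The probability of a repeated position is at most $D^2/(\gamma m)<1/2$. Hence there is a choice $L=\{i_1,\dots,i_D\}$ of distinct positions for which no $I$ is unsafe.

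Let $\eta\ne y|_L$ be a variant of $y|_L$, and let $I$ index the positions at which they differ. On these positions $\eta$ is still a variant of $y$, so it extends to a word of $\mathcal X_I$. This word satisfies Definition 4. ■

### 4.2 Eliminating a Copy

Fix $r\ge 1$. A *marked problem* is a covering problem with a designated set of *special* elements and a designated family of feasible sets, called *standard solutions*.

**Definition 5** *A* $k$-model *of a marked problem is an $r$-solvable labeled problem, together with a set $C_e\subseteq U$ of size at most $k$ for each special element $e$, in which every standard solution $x$ has a* lift. *A lift of $x$ is a feasible $X\subseteq U$ such that $A(X)\subseteq x$, and $X_e\subseteq C_e$ for all special $e$.*

The number of copies of the other elements is unrestricted.

**Lemma 6** *Let $\Pi$ be a marked problem with a $k$-model, and let $z$ be infeasible. Let $x_1,\dots,x_g$, where $g\ge1$, be standard solutions such that the sets $x_j\setminus z$ are pairwise disjoint and each consists of at most $d$ special elements. Then $k\ge1$, and there are elements $h_j\in x_j\setminus z$, called* heavy, *with the following property.*

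*Let $\tau>rkd$, and let $\Pi_1,\dots,\Pi_\tau$ be marked minors of $\Pi$ such that:*

1. *each $\Pi_c$ grants all of $z$;*
2. *the sets of special elements of the $\Pi_c$ are pairwise disjoint and consist of heavy elements;*
3. *for any standard solutions $y_1,\dots,y_\tau$ of $\Pi_1,\dots,\Pi_\tau$, there is a standard solution of $\Pi$ that, for every $c$, avoids the elements forbidden in $\Pi_c$ and meets the ground set of $\Pi_c$ in $y_c$.*

*Then some $\Pi_c$ has a $(k-1)$-model.*

*Proof.* Let $\delta$ be $r$-effective for $U(z)$ with witness $1$, and let $X$ be a lift of $x_j$. The set $X\setminus U(z)$ contains a minimal completion of $U(z)$, so its $\delta$-weight is at least $1$. Each of its elements has a label $e\in x_j\setminus z$ and hence lies in $C_e$. It therefore has at most $kd$ elements. Thus $k\ge1$, and one of these elements, $u_j$, satisfies
$$\delta(u_j)\ge\frac1{kd}.$$
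Let $h_j\notin z$ be a label of $u_j$, so that $u_j\in C_{h_j}$. The elements $u_j$ are distinct, because $A(u_j)\setminus z$ is a non-empty subset of $x_j\setminus z$.

Restrict the model to $\Pi_c$, and remove $u_j$ from $C_{h_j}$ for every special element $h_j$ of $\Pi_c$. The result is $r$-solvable by Lemma 3. Suppose that it is not a $(k-1)$-model for any $c$. Then each $\Pi_c$ has a standard solution $y_c$ with no lift.

Combine $y_1,\dots,y_\tau$ into a standard solution $x$ of $\Pi$ by Condition 3. Let $X'$ be a minimal completion of $U(z)$ that is contained in a lift of $x$. Since $\delta(X')\le r$, the set $X'$ contains at most $rkd<\tau$ of the elements $u_j$. By Condition 2, there is an index $c$ such that $X'$ contains no $u_j$ for which $h_j$ is special in $\Pi_c$.

The set $X'\cup U(z)$ is feasible, and its labels lie in $x\cup z$. By Conditions 1 and 3, it survives the restriction to $\Pi_c$, and its remaining labels lie in $y_c$. If $h_j$ is special in $\Pi_c$, then its elements with label $h_j$ belong to $X'$, and hence to $C_{h_j}\setminus\{u_j\}$. It is therefore a lift of $y_c$, a contradiction. ■

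## 5 Applications of the Framework

### 5.1 Minimum Cut

Mark the cut problem of $W(d,\ell)$ by its special edges, and let the sets $\mathrm{cut}(y)$ be the standard solutions.

**Lemma 7** *For every $k\ge0$ there is an integer $\ell_k$ such that $W(2k+1,\ell_k)$ has no $k$-model. One may take $\ell_0=1$ and $\ell_k\le(8rk^3)^k$ for $k\ge1$.*

*Proof.* For $k=0$, apply Lemma 6 with $z=\emptyset$ and the single layer of $W(1,1)$.

For $k\ge1$, put $d=2k-1$, $\ell=\ell_{k-1}$, and $\tau=\lfloor rk(d+2)\rfloor+1\le4rk^2$. Let $\ell_k=\tau d\ell\le8rk^3\ell_{k-1}$, and suppose that $W(d+2,\ell_k)$ has a $k$-model. Lemma 6, applied with $z=\emptyset$ and the layers, gives one heavy edge in each layer.

Divide the layers into $\tau$ consecutive *regions*, and divide each region into $\ell$ consecutive *blocks* of $d$ layers. In every layer, assign the special edges bijectively to *tracks* named $S,T,1,\dots,d$. Do this so that the heavy edge in the $i$th layer of each block is on track $i$.

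Let $P_S$ be the path that starts at $s$ and passes through all edges of track $S$, using the links between them. Let $P_T$ be the corresponding path through track $T$ that ends at $t$. Within a block, the edges of track $i\in\{1,\dots,d\}$ and the links between them form a path, which we call a *segment*. All these paths are vertex-disjoint, and each segment contains exactly one heavy edge.

The minor $\Pi_c$ forbids the edges of $P_S$ and $P_T$, and the non-heavy edges of the segments in region $c$. Its ground set consists of:

- the heavy edges of region $c$;
- the links from $P_S$ to the first vertices of the segments in the first block of the region;
- the links from the last vertices of the segments in one block to the first vertices of the segments in the next block of the region;
- the links from the last vertices of the segments in the last block of the region to $P_T$.

All other edges are granted. In this minor $P_S$ collapses to $s$, $P_T$ collapses to $t$, and each segment of region $c$ collapses to its heavy edge. Thus $\Pi_c$ is the cut problem of $W(d,\ell)$, and we mark it accordingly. Conditions 1 and 2 of Lemma 6 hold.

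For Condition 3, let a pattern be given for each $\Pi_c$. Give the edges of tracks $S$ and $T$ the letters $S$ and $T$. Give each heavy edge its letter in the pattern of its region. Give every other special edge of a segment the letter $S$ or $T$ that places it on the same side as the nearer end of the heavy edge of that segment. The resulting cut contains no forbidden edge, and it induces the prescribed cut in every $\Pi_c$.

By Lemma 6, $W(d,\ell)$ has a $(k-1)$-model, contrary to the inductive hypothesis. ■

**Theorem 1** *Let $\alpha\ge1$ be an integer. Suppose that minimum $s$-$t$ cut in $K_n$ has an $r$-solvable reformulation of size $N$ and loss $\alpha$. Then:*

1. *$n\le(C\alpha^3r)^\alpha\log^2(nN)$, where $C$ is an absolute constant;*
2. *$N\ge2^{\epsilon n}$ for all $n\ge n_0$, where $\epsilon>0$ and $n_0$ depend only on $\alpha$ and $r$.*

*Proof.* We may assume that $n\ge16$. Let $m$ be the largest multiple of $3$ with $2m+2\le n$, so that $m\ge n/4$. Choose $m$ disjoint edges that avoid $s$ and $t$, and name an entry and an exit for each. A word $y\in\{S,T,*\}^m$ defines a cut of $K_n$ as in Section 3, with any unused vertices placed on the side of $s$.

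Apply Lemma 2 to this cut, with $k=\alpha$ and with $P$ the set of starred edges. Call the resulting solution $X(y)$. Tag a starred edge $e$ by the set $X(y)_e$ whenever this set has at most $\alpha$ elements. There are $K\le(N+1)^\alpha$ tags. The most frequent number of stars in a word is $m/3$, so the tagging is $\gamma$-dense with $\gamma=1/(3(\alpha+1))$.

Suppose that a word $y$ has a shattered set of size at least $D=(2\alpha+1)\ell_\alpha$. Use $D$ of its edges as the special edges of a subgraph $W=W(2\alpha+1,\ell_\alpha)$ of $K_n$. Grant all edges outside $W$, restrict the reformulation, and let $C_e$ be the tag of $e$ in $y$.

Every pattern $\eta$ of $W$ extends to a word $y'$ such that $X(y')_e=C_e$ for each starred edge $e$ of $W$. The remaining labels of $X(y')$ lie in $\mathrm{cut}(\eta)$. In particular, $X(y')_e=\emptyset$ for the unstarred special edges. Thus $X(y')$ is a lift, and $W$ has an $\alpha$-model. This contradicts Lemma 7.

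All shattered sets therefore have size less than $D\le(24r\alpha^3)^\alpha$. Since $\log(6mK)=O(\alpha\log(nN))$, Lemma 4 gives
$$n=O\big(\alpha^3(24r\alpha^3)^\alpha\log^2(nN)\big),$$
which implies the first claim. Lemma 5 gives $(N+1)^\alpha\ge2^{\Omega(m)}$ for fixed $\alpha$ and $r$, which implies the second. ■

The second bound is tight up to the value of $\epsilon$. One may take an element for each of the $2^{n-2}$ cuts and declare every non-empty set feasible, which gives $\alpha=r=1$. For $\alpha=1$ and polynomial $N$, the first bound is tight up to a factor of $O(\log^2n)$. Indeed, in the original variables, the indicator of an $s$-$t$ path that avoids $z$ is $(n-1)$-effective.

### 5.2 The Assignment Problem

Here the ground set is the edge set of $K_{n,n}$, and a set is feasible if it contains a perfect matching. It is convenient to eliminate copies in a disjoint paths problem first.

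The digraph $H(d,M)$ has sources $a_1,\dots,a_d$, sinks $b_1,\dots,b_d$, and $M$ disjoint *special* arcs on further vertices. It also has a *link* from every source or head of a special arc to every sink or tail of a special arc. An arc set is feasible if it contains $d$ vertex-disjoint paths from the sources to the sinks, paired in any way. The standard solutions are the arc sets of such systems of paths.

**Lemma 8** *For every $k\ge0$ there is an integer $M_k$, depending only on $k$ and $r$, such that $H(2k+1,M_k)$ has no $k$-model.*

*Proof.* For $k=0$, apply Lemma 6 to $H(1,1)$. Let $x_1$ be the path through the special arc, and let $z$ consist of its two links.

For $k\ge1$, put $d=2k-1$, $M=M_{k-1}$, $\tau=\lfloor rk(d+2)\rfloor+1$, and $g=(d+2)\tau(M+d)$. Let $M_k=(d+2)g$, and suppose that $H(d+2,M_k)$ has a $k$-model.

Divide the special arcs into $d+2$ *types* of $g$ arcs each. Let $z$ contain, for every type $i$, the links from $a_i$ to the tails of type $i$ and from the heads of type $i$ to $b_i$. This set is infeasible. Let $x_j$ consist of the $j$th arc of each type, together with the incident links of $z$. Lemma 6 gives $g$ heavy arcs. At least $\tau(M+d)$ of them have the same type, which we may assume is $d+2$.

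From the heavy arcs of this type, choose disjoint groups $G_1,\dots,G_\tau$ of size $M$ and $J_1,\dots,J_{\tau-1}$ of size $d$. Let $H_c$ be the copy of $H(d,M)$ whose special arcs are $G_c$, whose sources are the heads of $J_{c-1}$, and whose sinks are the tails of $J_c$. For $c=1$ the sources are $a_1,\dots,a_d$, and for $c=\tau$ the sinks are $b_1,\dots,b_d$. The copies are disjoint and contain no arc of $z$.

The ground set of the minor $\Pi_c$ is the arc set of $H_c$. The minor grants $z$, all groups $J_i$, the arcs of all other copies, and the two links
$$(a_{d+1},b_{d+2})\quad\text{and}\quad(a_{d+2},b_{d+1}). \tag{3}$$
It forbids everything else.

Consider $d+2$ disjoint source-sink paths that use no forbidden arc. The special arcs of types $1,\dots,d+1$ are forbidden, so the links of $z$ incident with them cannot be used. Consequently, the path leaving $a_{d+1}$ and the path entering $b_{d+1}$ are the two links in (3). These occupy $a_{d+2}$ and $b_{d+2}$, so the other $d$ paths use no arc of $z$. They must pass through $H_1,\dots,H_\tau$ in order, and therefore contain a feasible solution of $H_c$.

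Conversely, any standard solutions of $H_1,\dots,H_\tau$, together with the groups $J_i$ and the links in (3), form a standard solution of the whole digraph. Thus $\Pi_c$ is the problem $H(d,M)$, and all three conditions of Lemma 6 hold. It follows that $H(d,M)$ has a $(k-1)$-model, a contradiction. ■

**Theorem 2** *For fixed $\alpha$ and $r$, every $r$-solvable reformulation of loss $\alpha$ of the assignment problem in $K_{n,n}$ has size $2^{\Omega(n)}$.*

*Proof.* We may assume that $\alpha$ is an integer. Let $N$ be the size, and view perfect matchings as permutations. For each perfect matching $y$, apply Lemma 2 with $P=x=y$ and $k=\alpha$ to obtain $X(y)$. Tag $e\in y$ by $X(y)_e$ whenever this set has at most $\alpha$ elements. This tagging is $\frac1{\alpha+1}$-dense and uses at most $(N+1)^\alpha$ tags.

Put $d=2\alpha+1$, $M=M_\alpha$, and $D=2M+d$. By Lemma 5, it suffices to show that there is no shattered set of size $D$. Suppose that there is one. Its edges span a subgraph $K_{D,D}$.

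Identify $M$ of the shattered edges with the special arcs of $H(d,M)$. Write such an edge as $e=p_eq_e$, with $p_e$ on the left, and let $C_e$ be its tag. Name the other $M+d$ left vertices of $K_{D,D}$ after the heads and the sources. Name its other $M+d$ right vertices after the tails and the sinks. Every link of $H(d,M)$ is then an edge of $K_{D,D}$.

Take the minor whose ground set consists of the special edges and the links. For each special $e$, grant the edge from $p_e$ to the tail of $e$, and the edge from the head of $e$ to $q_e$. Also grant all edges with both ends outside $K_{D,D}$. Forbid the remaining edges.

For each special $e$, a perfect matching that avoids the forbidden edges has two options. It may use both granted edges associated with $e$. Alternatively, it may use $e$, one link into its tail, and one link out of its head. Within $K_{D,D}$, such matchings therefore correspond to systems of $d$ disjoint source-sink paths, possibly accompanied by disjoint cycles. Hence the minor is the problem $H(d,M)$.

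A standard solution of $H(d,M)$ gives a perfect matching of $K_{D,D}$. By Definition 4, this extends to a perfect matching $y'$ of $K_{n,n}$ with $X(y')_e=C_e$ for every special $e\in y'$. The matching $y'$ avoids the forbidden edges, so $X(y')$ is a lift. We have obtained an $\alpha$-model of $H(d,M)$, contrary to Lemma 8. ■

This bound is also tight up to the constant in the exponent. Dynamic programming over subsets of one side gives a shortest path problem with $n2^{n-1}$ arcs and loss $1$.

### 5.3 Generalized Hitting Set

In this problem each set must either be hit by a chosen point or have its *tax* paid. The ground set consists of the points and the taxes. If the sets have size $\Delta$, then the indicator of an uncovered set and its tax is $\Delta$-effective [6]. The case $\Delta=2$ is generalized vertex cover.

**Theorem 3** *Let $n\ge\Delta\ge2$, and consider generalized hitting set on all $\Delta$-subsets of $n$ points. Every $r$-solvable reformulation of size $N$ and loss $\alpha<2$ satisfies*
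$$r\ge\Delta-O\!\left(\frac{\Delta^2\log^2(nN)}{(2-\alpha)\,n}\right).$$
*For $\Delta=2$ and any loss $\alpha$, we have $\alpha r\ge2-O(\log(nN)/\sqrt n)$.*

*Proof.* Let $m=2\lfloor n/2\rfloor$. A word $y\in\{0,*\}^m$ defines a solution that consists of its starred points and the taxes of all sets that they miss. Apply Lemma 2 with $k=1$ and with $P$ the set of starred points, and tag as before. The tagging is $\frac{2-\alpha}4$-dense, and $K\le N+1$. Lemma 4 gives a shattered set $L$ with
$$|L|+1=\Omega\big((2-\alpha)n/\log^2(nN)\big).$$
Let $C_i$ be the tag of $i\in L$. These sets have size at most $1$. They are also pairwise disjoint, because the variant whose only star is $i$ shows that an element of $C_i$ has no other label in $L$.

Let $h=\lfloor|L|/\Delta\rfloor$. If $h\le1$, the first bound is trivial. Otherwise arrange $\Delta h$ points of $L$ in $\Delta$ rows and $h$ columns. Let $\mathcal T$ be the family of sets that contain one point from each row and are not columns. Let $z$ be the whole ground set except the points of the array and the taxes of $\mathcal T$. This set is infeasible. Let $\delta$ be $r$-effective for $U(z)$ with witness $1$, and put $f(i)=\delta(C_i)$.

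Let $Y$ be a subset of the array that hits every member of $\mathcal T$. The variant whose stars are $Y$ gives a feasible $X$ such that $A(X)\subseteq z\cup Y$, and $X_i=C_i$ for all $i\in Y$. Hence $\bigcup_{i\in Y}C_i$ is a completion of $U(z)$, and $f(Y)\ge1$. Every row is such a set, so the total $f$-weight of the array is at least $\Delta$.

Now let $Y$ be the array with one column removed. This set also hits every member of $\mathcal T$. For each $i\in Y$, substituting $i$ into the removed column gives a member of $\mathcal T$ that meets $Y$ only in $i$. Thus $z\cup(Y\setminus\{i\})$ is infeasible, and every completion of $U(z)$ inside $X$ contains an element with label $i$. Since $|C_i|\le1$, the completion $\bigcup_{i\in Y}C_i$ is minimal, and $f(Y)\le r$.

Averaging over the columns gives $r\ge\Delta(1-1/h)$, which proves the first bound. For the second, put $\eta=\log(nN)/\sqrt n$. If $\alpha\ge2-\eta$, there is nothing to prove. Otherwise the first bound gives $r\ge2-O(\eta)$. ■

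### 5.4 Two Further Consequences

By Lemma 3, our lower bounds pass to any problem that has one of the above problems as a minor. For instance, Theorem 1 applies to multiway cut and to multicut. The next consequence is less immediate.

**Corollary 4** *Fix $\alpha$ and $r$. There are undirected survivable network design instances with $O(n^2)$ edges, one pair of terminals, and requirement $n^2+n$, for which every $r$-solvable reformulation of loss $\alpha$ has size $2^{\Omega(n)}$.*

*Proof.* Take the vertices of $K_{n,n}$, terminals $s$ and $t$, and a vertex $v_{ij}$ for every left vertex $i$ and right vertex $j$. The edge $iv_{ij}$ represents the edge $ij$. Grant an edge $si$ for every $i$ and an edge $jt$ for every $j$. For every pair $(i,j)$, also grant three edges $v_{ij}j$, $sj$, and $v_{ij}t$, allowing parallel edges.

Consider a cut whose $s$-side is $S$. The three edges of a pair contribute $3$ if $v_{ij}\in S$ and $j\notin S$, and they contribute $1$ otherwise. Once each $v_{ij}$ is placed optimally, the size of the cut is
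$$n^2+|\{i\notin S\}|+|\{j\in S\}|+|\{ij\text{ chosen}: i\in S,\ j\notin S\}|.$$
By the max-flow min-cut theorem, the minimum of this expression is $n^2$ plus the size of a largest matching among the chosen edges. The assignment problem is therefore a minor of the instance, and Theorem 2 applies. ■

A constant-free $(\min,+)$ circuit *$\alpha$-approximates* a problem if its value always lies between $\mathrm{Opt}$ and $\alpha\cdot\mathrm{Opt}$. Feasibility for minimum cut can be decided by monotone circuits of polynomial size, so the Boolean bound of [18] cannot give the following result.

**Corollary 5** *For fixed $\alpha$, every constant-free $(\min,+)$ circuit that $\alpha$-approximates minimum $s$-$t$ cut in $K_n$ has size $2^{\Omega(n/\log n)}$.*

*Proof.* The circuit computes $\min_{b\in B}b\cdot w$, where $B$ is the set of exponent vectors of its monomials. The support of every $b\in B$ is feasible, as is seen by setting the weights to $0$ on this support and to $1$ elsewhere.

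We first bound the degree. Given $w$ and an optimal cut $x$, let $\lambda=w(x)/|x|$, or $\lambda=1$ if $w(x)=0$. Add $\lambda$ to the weights on $x$, and make all other weights very large. A minimizer $b$ for the new weights is supported on $x$ and has value at most $2\alpha\lambda|x|$. It follows that $b$ has degree at most $2\alpha|x|$ and that $b\cdot w\le2\alpha w(x)$. So the monomials of degree at most $D=\lceil\alpha n^2\rceil$ give a $2\alpha$-approximation.

By homogenization and depth reduction [15, 22], the monomials of degree at most $D$ of a monotone circuit of size $\sigma$ are produced by a monotone formula of size $(\sigma D)^{O(\log D)}$. Take the leaves of this formula as elements, each labeled by its variable. Call a set of leaves feasible if it satisfies the formula when $\min$ is read as OR and $+$ as AND. This is a reformulation of loss $2\alpha$.

The reformulation is $1$-solvable. Given an infeasible set of leaves, descend from the root into all children of each OR gate and into one false child of each AND gate. By induction on the formula, every minimal completion contains exactly one of the leaves reached. Theorem 1 now gives $(\sigma D)^{O(\log D)}\ge2^{\Omega(n)}$, as required. ■

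### 5.5 Discussion

Theorems 1 and 2 explain the role of the negative weights in [5]. Within the covering framework, no combinatorial reformulation of subexponential size can replace them, even if any constant ratio is acceptable.

The bounds concern effectiveness with respect to minimal solutions. Some restriction of this kind is necessary. In the general minimization framework of [6], the recursion base may be an arbitrary algorithm, so no such lower bound can hold there. Our proofs also do not cover algorithms that restart from the original weights in a sequence of dependent phases.

The restriction to sums of weights can be relaxed. Suppose that the new weights are non-negative linear forms in $w$ whose non-zero coefficients are at least $1/c$. Using the supports of these forms as labels multiplies the loss by at most $c$. Lemma 1 is unaffected, since its proof depends only on which weights are zero. The bounds thus hold for all integer coefficients, and they hold for denominators at most $c$ with $c\alpha$ in place of $\alpha$. We have not settled the case of arbitrarily small coefficients. It also remains open whether minimum cut has a reformulation of polynomial size for which $\alpha r$ is polylogarithmic.

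## References

[1] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44(4):615–631, 1997.

[2] R. Bar-Yehuda. One for the price of two: A unified approach for approximating covering problems. *Algorithmica*, 27(2):131–144, 2000.

[3] R. Bar-Yehuda and S. Even. A linear time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, 2:198–203, 1981.

[4] R. Bar-Yehuda and S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics*, 25:27–46, 1985.

[5] R. Bar-Yehuda and D. Rawitz. Local ratio with negative weights. *Operations Research Letters*, 32(6):540–546, 2004.

[6] R. Bar-Yehuda and D. Rawitz. On the equivalence between the primal-dual schema and the local ratio technique. *SIAM Journal on Discrete Mathematics*, 19(3):762–797, 2005.

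[7] D. Bertsimas and C. Teo. From valid inequalities to heuristics: A unified view of primal-dual approximation algorithms in covering problems. *Operations Research*, 46(4):503–514, 1998.

[8] A. Borodin, D. Cashman, and A. Magen. How well can primal-dual and local-ratio algorithms perform? *ACM Transactions on Algorithms*, 7(3), 2011.

[9] A. C. Danciu and S. Ibrahimpur. Better-than-3 approximation for 2ECSS using the primal-dual method. arXiv:2611.32924, 2026.

[10] S. Fiorini and K. Pashkovich. Uncapacitated flow-based extended formulations. *Mathematical Programming*, 153:117–131, 2015.

[11] G. N. Frederickson and J. JáJá. Approximation algorithms for several graph augmentation problems. *SIAM Journal on Computing*, 10(2):270–283, 1981.

[12] M. X. Goemans, A. V. Goldberg, S. Plotkin, D. B. Shmoys, É. Tardos, and D. P. Williamson. Improved approximation algorithms for network design problems. In *5th Annual ACM-SIAM Symposium on Discrete Algorithms*, pages 223–232, 1994.

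[13] M. X. Goemans and D. P. Williamson. The primal-dual method for approximation algorithms and its application to network design problems. In D. S. Hochbaum, editor, *Approximation Algorithms for NP-Hard Problems*, chapter 4. PWS, 1997.

[14] C. Hertrich and M. Stargalla. Tropical circuits with scalar multiplication gates. arXiv:2607.11540, 2026.

[15] L. Hyafil. On the parallel evaluation of multivariate polynomials. *SIAM Journal on Computing*, 8(2):120–123, 1979.

[16] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 21(1):39–60, 2001.

[17] M. Jerrum and M. Snir. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29(3):874–897, 1982.

[18] S. Jukna and H. Seiwert. Approximation limitations of pure dynamic programming. *SIAM Journal on Computing*, 49(1):170–205, 2020.

[19] B. Maurey. Construction de suites symétriques. *Comptes Rendus de l'Académie des Sciences de Paris*, 288:679–681, 1979.

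[20] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[21] T. Rothvoß. Some 0/1 polytopes need exponential size extended formulations. *Mathematical Programming*, 142:255–268, 2013.

[22] L. G. Valiant, S. Skyum, S. Berkowitz, and C. Rackoff. Fast parallel computation of polynomials using few processors. *SIAM Journal on Computing*, 12(4):641–644, 1983.

[23] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466, 1991.
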